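# The phases of Gaussian kernel PCA on its way to linear PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian kernel PCA tends to linear PCA as the bandwidth $\sigma\to\infty$, but its lower components can remain nonlinear far beyond the data eccentricity $\rho$. We describe the intervening range, uniformly over data sets of every size and dimension. For $\sigma\ge\rho$, the variance carried by the components of rank $k$ and beyond agrees, up to a factor depending only on $k$, with a broken power law in $\sigma$ that has at most $13k^{3/2}$ pieces. The order $k^{3/2}$ is optimal, however large a factor is tolerated. The same power law governs all sufficiently smooth scale mixtures of Gaussians. We also locate both ends of the range. Taylor features of degree $k$ reproduce the top $k$ eigenvalues with relative error $O(k\rho^2/\sigma^2)$, and an explicit rank-$k$ eccentricity determines the onset of linear behavior within a factor $O(\sqrt k)$.

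## 1 Introduction

A positive semi-definite kernel embeds a data set in a reproducing kernel Hilbert space (RKHS), and kernel PCA [3] finds the directions of greatest variance of the embedded examples. For the Gaussian RBF kernel, the outcome depends on a bandwidth $\sigma$. Choosing $\sigma$ well requires knowing what form this dependence can take.

Alvarez [1] showed that Gaussian kernel PCA converges to linear PCA as $\sigma\to\infty$. In the experiments of [1], convergence of the first component begins near the eccentricity $\rho$, the ratio of the largest to the median distance between examples. Lower components can converge much later, and their behavior is left open there. The difficulty is that powers of a strong attribute compete with weak attributes, and with each other, in a way that reflects every polynomial relation that the data nearly satisfy.

#### Contribution of the present paper

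We determine how complicated this competition can be. Let $\Lambda_k(\sigma)$ be the sum of the kernel PCA eigenvalues of rank $k$ and beyond. For every data set, the range $\sigma\ge\rho$ splits into $O(k^{3/2})$ *phases*. In each phase, $\Lambda_k$ is proportional to $\sigma^{-2m}$ for an integer $1\le m\le k$, up to a factor that depends only on $k$ (Theorem 2). We construct data sets that need $\Omega(k^{3/2})$ phases (Theorem 3). The worst-case number of phases is therefore $\Theta(k^{3/2})$, which is our main result.

Two further results, with absolute constants, address the question in [1] about lower components. Eccentricity controls every rank $k$, provided that the comparison is with polynomial features of degree $k$ (Theorem 4). Agreement with *linear* PCA is controlled, from above and from below, by a larger statistic $\rho_k$ (Theorem 5). Both results allow repeated eigenvalues.

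#### Related work

The large-bandwidth, or flat, limit was introduced in [4]. Orders of eigenvalues in this limit were found in [5], [6], and leading terms and eigenvectors in [7], [8]. Points on algebraic varieties are treated in [8], [9], and several clusters in [10]. In these works the shape of the configuration is fixed while the scale tends to its limit, so they describe the last of our phases. Non-asymptotic bounds in terms of pairwise distances are known for the smallest singular value of related Fourier matrices [11]. Taylor features were analyzed with additive error in [12]. Eccentricity was introduced in [2].

Several of our tools come from elsewhere. Elementary symmetric polynomials of eigenvalues are applied to the flat limit in [7] and to reconstruction error in [13]. The exponent $3/2$ has the same combinatorial origin as in the Greene–Kleitman theorem on chains of partitions [14]. We use an isolation argument in the style of [15]. Our lower bound links monomial degenerations, in the spirit of [16].

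We know of no earlier upper or lower bound on the number of intermediate phases.

## 2 Background

### 2.1 Kernel PCA and eccentricity

Let $X$ have rows $x_1,\dots,x_N\in\mathbb R^d$, with repetitions allowed. Let $d_X>0$ be the median pairwise distance, and let $\rho=\operatorname{diam}(X)/d_X$. As in [1], bandwidth is measured in units of $d_X$. We normalize $X$ to have mean zero and diameter one, so that $|x_i|\le1$. The Gaussian Gram matrix is then

$$K_{ij}=e^{-t|x_i-x_j|^2/2},\qquad t=(\rho/\sigma)^2. \tag{1}$$

Put $J=\mathbb 1\mathbb 1^T$ and $H=I-J/N$. Kernel PCA diagonalizes $\bar K=HKH$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Linear PCA diagonalizes $L=XX^T$, with eigenvalues $\ell_1\ge\ell_2\ge\cdots$. We number the eigenvalues $\mu_0\ge\mu_1\ge\cdots$ of $K$ from zero, so that interlacing gives $\lambda_j\ge\mu_j$.

**Theorem 1** (from [1], Theorem 3). *If $L$ has no repeated eigenvalues, then $\lambda_j/t\to\ell_j$ as $\sigma\to\infty$, and the eigenprojections of $\bar K$ converge to those of $L$.*

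For $A\succeq0$, let $e_k(A)$ be the $k$-th elementary symmetric polynomial of its eigenvalues. Let $\Lambda_k(A)$ be the sum of its eigenvalues other than the $k-1$ largest. Thus $\Lambda_k(\sigma)=\Lambda_k(\bar K)$ is the reconstruction error of kernel PCA with $k-1$ components. We always assume that $X$ has at least $k+1$ distinct examples, so that $\mu_k>0$. The entrywise product of matrices is written $\circ$.

We also consider the scale mixtures

$$K_{ij}=\int e^{-st|x_i-x_j|^2/2}\,d\nu(s), \tag{2}$$

where $\nu$ is a probability measure on $(0,\infty)$ with finite $k$-th moment. Inverse multiquadric and rational quadratic kernels are examples.

### 2.2 Two classical facts

A *staircase* is a finite set of monomials that contains all divisors of its members.

**Fact A** (Macaulay [18]). Suppose that a staircase has $h_m$ monomials of each degree $m\ge1$. If $h_m\le m$, then $h_{m+1}\le h_m$.

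**Fact B** ([19]; see also [20]). From a finite family of vectors of rank at least $k$, draw a $k$-element subfamily with probability proportional to its Gram determinant. Then the indicators of inclusion of any two distinct members have covariance at most zero.

## 3 Results

Sections 3.1–3.3 prove the upper bound on the number of phases, and section 3.4 proves the matching lower bound. Sections 3.5 and 3.6 treat the two ends of the bandwidth range.

The symbol $C_k$ denotes constants that depend only on $k$ and, for Eq. 2, on $\nu$. We write $a\asymp b$ if $a/C_k\le b\le C_ka$. For the Gaussian kernel, each $\log C_k$ below is bounded by a polynomial in $k$.

### 3.1 Reduction to polynomial kernels

**Lemma 1.** *Let $z_0,\dots,z_k$ lie in the unit ball of a Euclidean space. For every $c\in\mathbb R^{k+1}$,*

$$\sum_{i,j}c_ic_j\int e^{-s|z_i-z_j|^2/2}\,d\nu(s)\ \asymp\ \sum_{m=0}^k\sum_{i,j}c_ic_j(z_i\cdot z_j)^m.$$

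*Proof.* We may work in $\mathbb R^{k+1}$. The right side equals $M^2=\sum_{m\le k}\|\sum_jc_jz_j^{\otimes m}\|^2$. Hence $|\sum_jc_j(\omega\cdot z_j)^m|\le M|\omega|^m$ for every vector $\omega$ and every $m\le k$.

Interpolate a smooth function $f$ at the nodes $\omega\cdot z_j$ in Newton's form. The $l$-th divided difference is at most $\max|f^{(l)}|/l!$ in modulus. Expanding the Newton products gives

$$\Big|\sum_jc_jf(\omega\cdot z_j)\Big|\le M\sum_{l=0}^k\frac{(2|\omega|)^l}{l!}\max_{|y|\le|\omega|}|f^{(l)}(y)|. \tag{3}$$

The left side of the lemma is $\mathbb E|p(\omega)|^2$, where $p(\omega)=\sum_jc_je^{\mathrm i\omega\cdot z_j}$, $\omega\sim\mathcal N(0,sI)$ and $s\sim\nu$. Eq. 3 with $f(y)=e^{\mathrm iy}$ proves the upper bound.

Let $p_k$ be the Taylor polynomial of $p$ of degree $k$. Applying Eq. 3 to the Taylor remainder of $e^{\mathrm iy}$ gives $|p-p_k|\le e^2M|\omega|^{k+1}$. Some coefficient of $p_k$ has modulus at least $M/C_k$. Expansion in products of Legendre polynomials bounds the coefficients of a polynomial of degree $k$ by $e^{O(k)}$ times its root mean square on $[-1,1]^{k+1}$. The root mean square of $p_k$ on $[-r,r]^{k+1}$ is therefore at least $r^kM/C_k$ for $r\le1$.

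For a sufficiently small $r=1/C_k$, this is more than twice the remainder. The density of $\omega$ is bounded below on that cube, and the lower bound follows. $\square$

For an index set $S=\{i_0,\dots,i_j\}$, let $V_S(A)$ be the determinant of the form $c^TAc$ on the vectors $\mathbf e_{i_1}-\mathbf e_{i_0},\dots,\mathbf e_{i_j}-\mathbf e_{i_0}$. Then

$$e_j(HAH)=\frac1N\sum_{|S|=j+1}V_S(A). \tag{4}$$

Indeed, the coefficient of $u$ in $e_{j+1}(A+uJ)$ is $\sum_SV_S(A)$ when computed from principal minors. In an orthonormal basis containing $\mathbb 1/\sqrt N$, it is $Ne_j(HAH)$.

Define

$$F_k(t)=\sum_{m=1}^kt^mHL^{\circ m}H,\qquad Z_k(t)=e_k(F_k(t)),\qquad Z_0=1.$$

**Lemma 2.** *For $0<t\le1$, we have $\Lambda_k(\bar K)\asymp\Lambda_k(F_k(t))\asymp Z_k(t)/Z_{k-1}(t)$.*

*Proof.* Apply Lemma 1 to the points $z_i=\sqrt t\,x_i$ and to vectors $c$ with zero sum. It gives $V_S(K)\asymp V_S(F_k)$ for $|S|\le k+1$. By Eq. 4, $e_j(\bar K)\asymp e_j(F_k)$ for $j\le k$. Replacing $k$ by $k-1$ also gives $e_{k-1}(\bar K)\asymp Z_{k-1}$.

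It remains to note that $e_k\le e_{k-1}\Lambda_k\le ke_k$ for every positive semi-definite matrix [13]. The first inequality holds because the largest index in a $k$-element set is at least $k$. The second holds because the eigenvalues outside any $(k-1)$-element set sum to at least $\Lambda_k$. $\square$

For a point configuration $z$ and a set $\mathcal B$ of equally many monomials, let $\Delta_{\mathcal B}(z)$ be the determinant of their evaluation matrix. Give the points $z=(\sqrt t\,x_i)_{i\in S}$ orthonormal coordinates in $\mathbb R^{k+1}$. The Cauchy–Binet formula yields

$$V_S(K)\asymp V_S(F_k)=\sum_{\mathcal B}n_{\mathcal B}\,\Delta_{\mathcal B}(z)^2. \tag{5}$$

Here $\mathcal B$ runs over the sets of $|S|$ monomials of degree at most $k$ that contain $1$. The weights $n_{\mathcal B}\ge1$ are products of multinomial coefficients, and their sum is at most $(k+1)^{k(k+1)}\le e^{2k^3}$. By Lemma 1, the two ends of Eq. 5 are comparable for any choice of origin that keeps $z$ in the unit ball.

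### 3.2 Degree profiles

A *profile* is a vector $h=(h_1,\dots,h_k)$ of nonnegative integers with sum $k$. We set $h_m=0$ for $m>k$, and write

$$\deg h=\sum_mmh_m,\qquad h_{>j}=\sum_{m>j}h_m.$$

The profile of a set of monomials counts its members of each positive degree.

Let $b_h\ge0$ be the coefficient of $\prod_mw_m^{h_m}$ in $e_k(\sum_{m=1}^kw_mHL^{\circ m}H)$. Then

$$\pi_t(h)=b_ht^{\deg h}/Z_k(t)$$

is a probability distribution on profiles. Inserting the weights $w_m$ in Eqs. 4 and 5 shows that $b_ht^{\deg h}$ is the contribution to $Z_k(t)$ of the monomial sets of profile $h$.

We will show that $\pi_t$ usually concentrates on one profile, that this profile belongs to a staircase, and that it moves in one direction only.

**Lemma 3.** *Consider finitely many affine functions on $\mathbb R$ whose slopes are integers in an interval of length $R$. The points at which two functions with different slopes are both within $\beta$ of the maximum form a set of measure at most $2\beta R$.*

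*Proof.* The maximum has at most $R$ corners. At distance more than $\beta$ from all of them, any function whose slope differs from that of the maximum lies more than $\beta$ below it. $\square$

**Lemma 4.** *For every $t\le1$, the profiles of staircases have total $\pi_t$-probability at least $e^{-22k^6}$.*

*Proof.* Fix $k+1$ distinct points in the unit ball of $\mathbb R^{k+1}$. By Eqs. 4 and 5, it suffices to find a staircase $\mathcal O$ among the sets in Eq. 5 with

$$|\Delta_{\mathcal O}|\ge e^{-10k^6}\max_{\mathcal B}|\Delta_{\mathcal B}|. \tag{6}$$

Denote the coordinate functions by $\zeta_a$. Multiply $\zeta_a$ by $e^{-w_a}$, where $w\in[0,10k^4]^{k+1}$. This multiplies $\Delta_{\mathcal B}$ by $e^{-w\cdot s(\mathcal B)}\in[e^{-10k^6},1]$, where $s(\mathcal B)$ is the sum of the exponent vectors in $\mathcal B$. Any set $\mathcal O$ that maximizes the modulus of the rescaled determinant thus satisfies Eq. 6.

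Apply Lemma 3 to the logarithms of the nonzero moduli, one variable $w_a$ at a time, with $R=k^2$ and $\beta=k\log8$. The exceptional sets fill a fraction at most $2(k+1)k^3\log8/(10k^4)<1$ of the cube. Choose $w$ outside them, and work with the rescaled points.

Replacing one monomial of $\mathcal O$ by another changes $s(\mathcal O)$. Now take a monomial outside $\mathcal O$, of degree at most $k$, and expand it in the basis $\mathcal O$ of functions on the points. By Cramer's rule and the choice of $w$, its coefficients on nonconstant members of $\mathcal O$ have modulus at most $\varepsilon=8^{-k}$.

Suppose that $\zeta_a\zeta^\gamma\in\mathcal O$ but $\zeta^\gamma\notin\mathcal O$. Let $\varphi(f)$ be the coefficient of $\zeta_a\zeta^\gamma$ in the expansion of $f$. Then $|\varphi(\zeta_a)|\le\varepsilon$, and $|\varphi|\le1$ on monomials of degree at most $k$. On a monomial $\zeta_{a_0}\cdots\zeta_{a_k}$ we have $|\varphi|\le2^{k+1}$, because $\prod_i(\zeta_{a_i}-\zeta_{a_i}(z_i))$ vanishes at all of the points $z_0,\dots,z_k$.

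Expand $\zeta^\gamma=c_0+\sum_\alpha c_\alpha\zeta^\alpha$ in the basis $\mathcal O$. Here $|c_\alpha|\le\varepsilon$, so evaluation at a point gives $|c_0|\le2$. Multiplying by $\zeta_a$ and applying $\varphi$ gives

$$1\le(2+k2^{k+1})\varepsilon<1.$$

This contradiction shows that $\mathcal O$ is a staircase. $\square$

**Lemma 5.** *Under $\pi_t$, each $\mathbb E\,h_{>j}$ is nondecreasing in $t$. Moreover, $\max_h\pi_t(h)\ge1-4\operatorname{Var}(\deg h)$.*

*Proof.* Write each $t^mHL^{\circ m}H$ as a sum of matrices $ff^T$, and assign degree $m$ to these vectors $f$. By Cauchy–Binet, $\pi_t$ is the law of the degree counts of the random subfamily in Fact B. Hence $c_{mn}=-\operatorname{Cov}(h_m,h_n)\ge0$ for $m\ne n$. Since $\sum_mh_m$ is constant,

$$\operatorname{Cov}\Big(\sum_ma_mh_m,\sum_ma'_mh_m\Big)=\sum_{m<n}c_{mn}(a_m-a_n)(a'_m-a'_n).$$

It follows that $t\frac{d}{dt}\mathbb E\,h_{>j}=\operatorname{Cov}(h_{>j},\deg h)\ge0$.

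It also follows that $\sum_m\operatorname{Var}h_m\le2\operatorname{Var}(\deg h)$. Two independent profiles therefore differ with probability at most $\mathbb E|h-h'|^2\le4\operatorname{Var}(\deg h)$. They agree with probability at most $\max_h\pi_t(h)$. $\square$

Write $h'\trianglelefteq h$ if $h'_{>j}\le h_{>j}$ for all $j$. A chain of arbitrary profiles in this order can have length of order $k^2$. Chains of staircase profiles are shorter.

**Lemma 6.** *A chain of staircase profiles has at most $6k^{3/2}+1$ members.*

*Proof.* Let $m_*=\lceil\sqrt{2k}\,\rceil\le2\sqrt k$. Since $\sum_{m=1}^{m_*}(m+1)>k$, a profile has $h_m\le m$ for some $m\le m_*$. By Fact A, a staircase profile is nonincreasing and bounded by $m_*$ from that index on. Define

$$\Psi(h)=\sum_{j=1}^{m_*}h_{>j}+\sum_{m>m_*}h_m(2m_*-h_m).$$

This is an integer in $[0,3m_*k]$. If $h'\trianglelefteq h$, then

$$\Psi(h')-\Psi(h)=\sum_{j=1}^{m_*}(h'_{>j}-h_{>j})+2\sum_{m>m_*}(m_*-h_m)(h'_m-h_m)-\sum_{m>m_*}(h'_m-h_m)^2.$$

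The weights $m_*-h_m$ are nonnegative and nondecreasing, so the middle sum is at most zero by summation by parts. The other two terms are at most zero, and both vanish only if $h'=h$. Thus $\Psi$ is strictly monotone along a chain. $\square$

### 3.3 An upper bound on the number of phases

**Definition 1.** A *broken power law* is a continuous positive function $P$ on $[\rho,\infty)$ that has the form $c\,\sigma^{-2m}$ on each of finitely many intervals covering its domain. These intervals are its *phases*, and $m$ is the *degree* of a phase.

**Theorem 2.** *For every $k\ge1$ and every data set, there is a broken power law $P$ with at most $13k^{3/2}$ phases, all with degrees in $\{1,\dots,k\}$, such that*

$$P(\sigma)/C_k\le\Lambda_k(\sigma)\le C_kP(\sigma)\qquad\text{for all }\sigma\ge\rho.$$

*The same $P$ serves for all of the kernels in Eq. 2.*

**Notes**

1. The constant does not depend on the sample size, the dimension, spectral gaps, or the distance of the data from any algebraic variety.
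2. Since $\Lambda_k/N\le\lambda_k\le\Lambda_k$, the theorem also holds for the single eigenvalue $\lambda_k$, with constant $NC_k$.

*Proof of Theorem 2.* Let $\delta=e^{-23k^6}$. Call a profile $h$ *dominant* if $\pi_t(h)\ge1-\delta$ for some $t\le1$. By Lemma 4, a dominant profile belongs to a staircase. At such a value of $t$, each integer $h_{>j}$ is within $k\delta<1/2$ of the corresponding mean. By Lemma 5, the dominant profiles form a chain. Lemma 6 now shows that

$$P_k(t)=\max_{h\text{ dominant}}b_ht^{\deg h}$$

has at most $6k^{3/2}$ corners in logarithmic coordinates.

Clearly $P_k\le Z_k$. For the converse, fix $t\le1$. Apply Lemma 3, with $\beta=30k^6$, to the logarithms of the terms of the polynomial $Z_k$, viewed as functions of $\log t$. We obtain $t'\le t$, with $\log(t/t')\le61k^8$, at which one power of $t'$ outweighs each of the others by a factor $e^\beta$.

There $\operatorname{Var}(\deg h)\le k^6e^{-\beta}\le\delta/4$. By Lemma 5, some profile has $\pi_{t'}$-probability at least $1-\delta$. Consequently,

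$$Z_k(t)\le(t/t')^{k^2}Z_k(t')\le C_kP_k(t')\le C_kP_k(t).$$

Put $P_0=1$. By Lemma 2, $\Lambda_k\asymp P_k/P_{k-1}$. This ratio does not depend on $\nu$. It has integer degrees and at most $12k^{3/2}+1$ phases.

It remains to bring the degrees into $[1,k]$. For $\theta\le1$,

$$\theta^kF_k(t)\preceq F_k(\theta t)\preceq\theta F_k(t).$$

By Lemma 2, the logarithmic length of any phase, multiplied by the distance of its degree from $[1,k]$, is at most $\log C_k$. Replace each degree by the nearest point of $[1,k]$, rescaling later phases to retain continuity. Each replacement changes the function by a factor of at most $C_k$, and there are at most $13k^{3/2}$ of them. $\square$

### 3.4 Optimality of the exponent 3/2

**Theorem 3.** *Let $k\ge36$ and $C\ge1$. There is a data set in dimension $\lfloor\sqrt k\rfloor+1$, with exactly $k+1$ distinct examples, for which every broken power law within a factor $C$ of $\Lambda_k=\lambda_k$ on $[\rho,\infty)$ has more than $k^{3/2}/6$ phases.*

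We start from points on a line and bend them repeatedly by polynomial shears. Each shear takes effect only at bandwidths far larger than those at which the earlier shears act.

Let $r=\lfloor\sqrt k\rfloor$. Use coordinates $\xi,y_1,\dots,y_r$, and put $y_0=1$. For a vector $p=(p_0,\dots,p_r)$ of nonnegative integers, let

$$\mathcal O(p)=\{\xi^by_i:\ 0\le i\le r,\ 0\le b<p_i\}.$$

A sequence of configurations $S_n$ *tends to* $\mathcal O$ if $\Delta_{\mathcal O}(S_n)\ne0$ for large $n$ and $\Delta_{\mathcal B}(S_n)/\Delta_{\mathcal O}(S_n)\to0$ for every other set $\mathcal B$ of equally many monomials, of any degrees. A fixed dilation preserves this property.

For $j\ge1$ and $i\ne j$, the *shear* $g_u$ with source $i$, target $j$ and exponent $a$ replaces $y_j$ by $y_j+u\xi^ay_i$ and fixes the other coordinates.

**Lemma 7.** *Let $S_n$ tend to $\mathcal O(p)$. If $i=0$, assume that $2a\ge p_0$ and that $a\ge p_l$ for all $l\ge1$. Consider the limits of $\Delta_{\mathcal B}(g_uS_n)/\Delta_{\mathcal O(p)}(S_n)$ for fixed $u$.*

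*a) If $p_i=p_j+a$, the limit is $1$ for $\mathcal B=\mathcal O(p)$ and $0$ otherwise.*

*b) If $p_i=p_j+a+1$, the same holds, except that the limit is $\pm u$ for $\mathcal B=\mathcal O(p-\mathbf e_i+\mathbf e_j)$.*

*Proof.* By multilinearity, the limit is found by composing the members of $\mathcal B$ with $g_u$, discarding all monomials outside $\mathcal O(p)$, and taking the determinant of the remaining coefficients.

Nothing remains of a monomial with two or more factors from $y_1,\dots,y_r$. For $i=0$, this uses the assumptions on $a$. Of the other monomials, only $\xi^by_j$ changes, to $\xi^by_j+u\xi^{a+b}y_i$. The coefficient matrix for $\mathcal B=\mathcal O(p)$ is therefore unipotent.

In case a), every monomial outside $\mathcal O(p)$ gives a zero column. In case b), the only exception is $\xi^{p_j}y_j$, whose column is $u$ times that of $\xi^{p_i-1}y_i$. A nonzero determinant must use exactly one of these two monomials. $\square$

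*Proof of Theorem 3.* A *state* is a pair $(p,i)$ with $\sum_lp_l=k$. Its *degree* is the degree of $\xi^{p_i}y_i$. A sequence of $(k+1)$-point configurations *realizes* the state if it tends to $\mathcal O(p+\mathbf e_i)$ while its first $k$ points tend to $\mathcal O(p)$.

*Step 1: a long sequence of states.* We use two moves, each with an associated shear.

- Move I takes $(p,i)$ to $(p,i+1)$. Its shear has source $i$, target $i+1$ and $a=p_i-p_{i+1}$. Case a) of Lemma 7 applies to $p$, and case b) to $p+\mathbf e_i$.
- Move II takes $(p,j)$ to $(p-\mathbf e_0+\mathbf e_j,0)$. Its shear has source $0$, target $j$ and $a=p_0-p_j-1$. Case b) applies to $p$, and case a) to $p+\mathbf e_j$.

A *round of length $j$* consists of $j$ moves of type I followed by one of type II. It transfers one unit from $p_0$ to $p_j$. Start at $((k,0,\dots,0),0)$. For $b=1,\dots,r$ in turn, perform rounds of lengths $1,\dots,b$.

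Before the round of length $j$ in sweep $b$, we have $p_l=b-l+1$ for $1\le l<j$, and $p_j=b-j$. Hence $p_1>\dots>p_j$. At all times $p_l\le r$ for $l\ge1$. Since $r\ge6$, we also have $p_0\ge k-r(r+1)/2\ge2r+1$.

Every shear with source $0$ has $a\ge p_0-r$, so $a\ge r+1$ and $2a\ge p_0+1$. The hypotheses of Lemma 7 therefore hold for both vectors. Every shear monomial $\xi^ay_i$ has degree at least two, and consecutive states have different degrees. The number of moves is

$$\sum_{b=1}^r\sum_{j=1}^b(j+1)=\frac{r(r+1)(r+5)}6\ge\frac{(r+1)^3}6>\frac{k^{3/2}}6.$$

*Step 2: one configuration visits all states.* Number the states $0,1,2,\dots$. We show by induction on $l$ that there are configurations $S_n$ and positive scales $s_0,\dots,s_l$, depending on $n$, with the following properties:

- $s_l=1$, and $s_{i+1}/s_i\to0$ for $i<l$;
- the points of $s_0S_n$ converge to the origin;
- $s_iS_n$ realizes state $i$ for each $i\le l$.

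For $l=0$, take the points $(b/n,0,\dots,0)$ with $0\le b\le k$.

Let $g_u$ be the shear of the next move. For each fixed positive integer $u$, Lemma 7 applies to $u^{-2}S_n$ and to its first $k$ points. There are countably many sets $\mathcal B$. We can therefore let $u_n\to\infty$ so slowly that each ratio in the lemma, taken at $u=u_n$, differs from its stated limit by $o(1)$. Then

$$S'_n=g_{u_n}(u_n^{-2}S_n)$$

realizes state $l+1$.

Put $s'_i=u_n^2s_i$ for $i\le l$, and $s'_{l+1}=1$. Because the shear monomial has degree at least two, $s'_iS'_n=g_v(s_iS_n)$ with $0<v\le1/u_n$ for large $n$. Each $\Delta_{\mathcal B}(g_v(s_iS_n))$ differs from $\Delta_{\mathcal B}(s_iS_n)$ by a fixed finite combination of determinants of $s_iS_n$, with coefficients $O(v)$. Thus $s'_iS'_n$ still realizes state $i$. The points of $s'_0S'_n$ still converge to the origin, which completes the induction.

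*Step 3: reading the states from $\lambda_k$.* Fix a large number $T$. Form a data set by repeating each of the first $k$ points of $S_n$ exactly $R$ times and including the last point once. At a suitable bandwidth, its Gram matrix is that of the dilated points $sS_n$ with $t=1$ in Eq. 1. For large $n$, all scales $s\le Ts_0$ correspond to bandwidths $\sigma\ge\rho$ and keep the points in the unit ball.

Let $S$ index one copy of each distinct point, and let $S^-$ omit the last one. By Eq. 4,

$$Ne_k(\bar K)=R^kV_S(K),\qquad Ne_{k-1}(\bar K)=R^kV_{S^-}(K)+O(R^{k-1}).$$

At any finite set of scales, a large $R$ thus gives $\lambda_k\asymp V_S(K)/V_{S^-}(K)$.

Let $m_i$ be the degree of state $i$. Take $n$ large, and then $R$ large. At each scale $\theta s_i$ with $\theta\in\{1/T,1,T\}$, the monomial sets of state $i$ supply at least half of the two sums given by Eq. 5. Hence

$$\lambda_k\text{ at scale }\theta s_i\ \asymp\ \theta^{2m_i}\cdot(\lambda_k\text{ at scale }s_i),$$

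with constants independent of $T$.

Suppose that a single phase, of degree $m$, covers all scales between $s_{i+1}$ and $s_i$. Comparing $s_i$ with $s_i/T$, and $s_{i+1}$ with $Ts_{i+1}$, shows that $T^{2|m-m_i|}$ and $T^{2|m-m_{i+1}|}$ are both at most $C^2C_k$. Since $m_i\ne m_{i+1}$, this is impossible for large $T$. Every move therefore forces a separate corner. $\square$

**Note.** The last round of each sweep passes through a state of degree one. Thus $\lambda_k$ can decay like $\sigma^{-2}$, as it would in the linear regime, over an arbitrarily long range and then abandon that rate.

### 3.5 Eccentricity marks the onset of polynomial behavior

From here on, the kernel is Gaussian and all constants are absolute. Let $\Pi_j(A)$ be the projection onto $j$ leading eigenvectors of $A$. We use a relative perturbation bound of a standard type (compare [17]).

**Lemma 8.** *Let $A,B\succeq0$ have eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$, with $\alpha_k>0$. Suppose that $\pm(B-A)\preceq\varepsilon(A+\alpha_kI)$, where $\varepsilon\le1$. Then, for $j\le k$,*

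$$|\beta_j-\alpha_j|\le2\varepsilon\alpha_j,\qquad\Big(1-\frac{\alpha_{j+1}}{\alpha_j}\Big)\|\Pi_j(A)-\Pi_j(B)\|\le6\varepsilon. \tag{7}$$

*Proof.* Put $A'=A+\alpha_kI$ and $B'=B+\alpha_kI$. The eigenvalue bound follows from $(1-\varepsilon)A'\preceq B'\preceq(1+\varepsilon)A'$.

Let $g=1-\alpha_{j+1}/\alpha_j$. We may assume that $g>0$ and $\varepsilon\le g/4$. The matrix $Y=(I-\Pi_j(A))\Pi_j(B)$ has the same norm as the difference of the projections. Compressing $A'^{-1/2}(B'-A')B'^{-1/2}$ gives

$$\|A'^{-1/2}YB'^{1/2}-A'^{1/2}YB'^{-1/2}\|\le\varepsilon/\sqrt{1-\varepsilon}.$$

The left side is at least $(\theta-1/\theta)\|Y\|$, where $\theta^2=(\beta_j+\alpha_k)/(\alpha_{j+1}+\alpha_k)$. Finally, $\theta-1/\theta\ge1-\theta^{-2}\ge g/5$. $\square$

Taking differences of the projections $\Pi_j$ handles clusters of repeated eigenvalues.

Let $W=\operatorname{diag}(e^{-t|x_i|^2/2})$ and $K_m=t^mWL^{\circ m}W/m!$, so that $K=\sum_{m\ge0}K_m$. The partial sum $K_{\le k}$ is the Gram matrix of the Taylor features of degree at most $k$ [12].

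**Theorem 4.** *If $\varepsilon=8(k+1)(\rho/\sigma)^2\le1$, then*

$$0\preceq\bar K-HK_{\le k}H\preceq\varepsilon(\bar K+\lambda_kI).$$

*Hence Eq. 7 holds with $A=\bar K$ and $B=HK_{\le k}H$, however small $\lambda_k$ may be.*

*Proof.* Let $Y_a$ be the diagonal matrix of the $a$-th coordinates of the points $\sqrt t\,x_i$. Then

$$\sum_aY_a^2\preceq tI,\qquad\sum_aY_aK_mY_a=(m+1)K_{m+1}.$$

Put $R_j=\sum_{m>j}(m-j)K_m$. Obtain $N_j$ from $K$ by raising all eigenvalues below $\mu_j$ to $\mu_j$. Let $\gamma_j\ge0$ be least such that $R_j\preceq\gamma_j^2N_j$. Since $R_0=\sum_aY_aKY_a\preceq t\mu_0I$, we have $\gamma_0\le\sqrt t$.

For $1\le j\le k$, choose $c$ with $c^TN_jc=1$ and $c^TR_jc=\gamma_j^2$. The numbers $p_m=c^TK_mc\ge0$ sum to at most one. By Cauchy–Schwarz, and because $m-j$ is an integer,

$$\sum_a(Y_ac)^TR_{j-1}(Y_ac)=\sum_{m>j}m(m-j)p_m\ge\gamma_j^2\big(j+\max(1,\gamma_j^2)\big).$$

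Split $Y_ac=u_a+v_a$ orthogonally, with $u_a$ in the span of the eigenvectors for $\mu_0,\dots,\mu_{j-1}$. On that span $N_{j-1}=K$, so

$$\sum_au_a^TR_{j-1}u_a\le\gamma_{j-1}^2\sum_mmp_m\le\gamma_{j-1}^2(j+\gamma_j^2).$$

On its complement $N_j=\mu_jI$. Since $R_{j-1}\preceq R_j+K\preceq(1+\gamma_j^2)N_j$,

$$\sum_av_a^TR_{j-1}v_a\le(1+\gamma_j^2)\,t\mu_j|c|^2\le(1+\gamma_j^2)\,t.$$

The triangle inequality for the seminorm defined by $R_{j-1}$ now gives

$$\gamma_j\le\gamma_{j-1}+\sqrt{t(1+\gamma_j^2)/(j+1)}.$$

Summing shows that $\Gamma=\max_{j\le k}\gamma_j$ satisfies $\Gamma^2\le4(k+1)t(1+\Gamma^2)$, so $\Gamma^2\le\varepsilon$. Therefore $0\preceq K-K_{\le k}\preceq R_k\preceq\varepsilon(K+\mu_kI)$. Multiply on both sides by $H$ and use $\mu_k\le\lambda_k$. $\square$

### 3.6 The onset of linear behavior

Assume that $\ell_k>0$. Put $L_k=L+\ell_kI$, and let $q$ be the vector with entries $|x_i|^2$.

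**Definition 2.** The *rank-$k$ eccentricity* is $\rho_k=\rho\sqrt{1+\kappa}$, where $\kappa$ is the largest eigenvalue of $L_k^{-1}H(L\circ L+qq^T)H$.

**Theorem 5.** *a) If $\sigma\ge4\rho_k$, then Eq. 7 holds with $A=L$, $B=\bar K/t$ and $\varepsilon=15(\rho_k/\sigma)^2$.*

*b) Suppose that $\sigma_0\ge\sqrt{k+1}\,\rho$, and that $\lambda_1\cdots\lambda_k\le2t^k\ell_1\cdots\ell_k$ for all $\sigma\ge\sigma_0$. Then $\sigma_0\ge c\rho_k$ for an absolute constant $c>0$.*

**Note.** Consider the least $\sigma_0\ge\sqrt{k+1}\,\rho$ beyond which $\lambda_j/t$ stays within a factor $2^{1/k}$ of $\ell_j$ for all $j\le k$. The theorem places it between $c\rho_k$ and $O(\sqrt k)\rho_k$.

*Proof of Theorem 5.* For $0<\tau\le1$, put $G=J+\tau L_k$. For symmetric $A$, let $\|A\|_*$ be the least $\beta$ for which some matrix $U$ satisfies $\pm A\preceq U\preceq\beta G$ and $\max_iU_{ii}\le\beta$. This is a norm. We claim that

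$$\tau H(L\circ L)H\preceq bL_k\quad\Longrightarrow\quad\|A\circ A'\|_*\le(3+2b)\|A\|_*\|A'\|_*. \tag{8}$$

First, if $A\succeq0$ has diagonal entries at most $a$, the splitting $I=H+J/N$ gives

$$A\preceq2HAH+2aJ. \tag{9}$$

Now let $U,U'$ correspond to matrices $A,A'$ of norm one. The Schur product theorem gives $\pm A\circ A'\preceq U\circ U'$, and

$$U\circ U'\preceq(J+\tau L)\circ U'+\tau\ell_kI\preceq(J+\tau L)^{\circ2}+3\tau\ell_kI.$$

By Eq. 9, $\tau^2L\circ L\preceq2b\tau L_k+2J$. So $U\circ U'\preceq(3+2b)G$, which proves Eq. 8.

*Part a).* Take $\tau=1/(1+\kappa)$, so that $b=1$ is valid. Let $D=q\mathbb 1^T+\mathbb 1q^T-2L$ be the matrix of squared distances. By Eq. 9,

$$\pm\tau D\preceq J+\tau^2qq^T+2\tau L\preceq4G,$$

and hence $\|\tau D\|_*\le4$. Put $u=t/\tau=(\rho_k/\sigma)^2\le1/16$. Expanding the exponential entrywise and using Eq. 8 gives

$$\|K-J+tD/2\|_*\le\frac15\sum_{m\ge2}\frac{(10u)^m}{m!}\le15u^2.$$

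Since $HDH=-2L$ and $HGH\preceq\tau L_k$, we obtain $\pm(\bar K/t-L)\preceq15uL_k$. Lemma 8 applies.

*Part b).* Take $\tau=(\rho/\sigma_0)^2\le1/(k+1)$, and let $t\le\tau$. Suppose that either $vv^T\preceq t^2L\circ L/2$ or $v=W^{-1}\mathbb 1$. We first show that

$$Hvv^TH\preceq11tL_k. \tag{10}$$

Write $\operatorname{Gr}$ for the Gram determinant. The product of the top $n$ eigenvalues of $A$ is at least the Gram determinant of any $n$ vectors whose outer products sum to at most $A$. Applying $W$ to $k+1$ vectors reduces their Gram determinant by a factor of at most $e^{(k+1)t}\le e$.

Let $f_2,\dots,f_k$ satisfy $\sum_af_af_a^T\preceq tL$. For the first kind of $v$,

$$N\lambda_1\cdots\lambda_k\ge\mu_0\cdots\mu_k\ge\operatorname{Gr}(W\mathbb 1,Wv,Wf_2,\dots,Wf_k).$$

The same lower bound holds for the second kind. There $Wv=\mathbb 1$, so the right side equals $N\operatorname{Gr}(HW\mathbb 1,HWf_2,\dots,HWf_k)$. In both cases the hypothesis gives

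$$\operatorname{Gr}(Hv,f_2,\dots,f_k)\le2e\,t^k\ell_1\cdots\ell_k.$$

Split $Hv=v'+v''$ with $v'=\Pi_k(L)Hv$. Take $f_a=\sqrt t\,L^{1/2}o_a$, where the $o_a$ are orthonormal vectors in the range of $\Pi_k(L)$, on which $L$ is invertible. Choosing them orthogonal to $L^{-1/2}v'$ gives $|L^{-1/2}v'|^2\le2et$. Choosing the top $k-1$ eigenvectors gives $|v''|^2/\ell_k\le2et$. Thus $(Hv)^TL_k^{-1}Hv\le4et\le11t$, which is Eq. 10.

Let $v$ range over all vectors of the first kind, at $t=\tau$. Eq. 10 shows that $b=22$ is valid in Eq. 8. The vector norm

$$|v|_*=\|vv^T\|_*^{1/2}=\max\big(|G^{-1/2}v|,\|v\|_\infty\big)$$

therefore satisfies $|v\circ w|_*\le7|v|_*|w|_*$.

Next let $w=W^{-1}\mathbb 1-\mathbb 1$, whose entries lie in $[0,t]$. Eqs. 9 and 10 give $|w|_*^2\le22t/\tau$. At $t=\tau/5000$ we have $|w|_*\le1/14$, so the entrywise series for $tq/2=\log(\mathbb 1+w)$ gives $|tq/2|_*\le1$. Hence $\tau Hqq^TH\preceq10^8L_k$. Together with $b=22$, this bounds $(\rho_k/\sigma_0)^2=\tau(1+\kappa)$ by an absolute constant. $\square$

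## 4 Worked Example

Three points already display delayed convergence of the kind observed in [1]. Take $(\pm\frac12,0)$ and $(0,\epsilon)$ in coordinates $(\xi,y)$, with $0<\epsilon\le\frac12$. The eccentricity is at most $2$.

For $k=2$, the only nonzero determinants in Eq. 5 belong to $\{1,\xi,y\}$, $\{1,\xi,\xi^2\}$ and $\{1,\xi,y^2\}$. Their moduli are $\epsilon t$, $t^{3/2}/4$ and $\epsilon^2t^{3/2}$. Since $e_1(\bar K)\asymp t$, we obtain

$$\lambda_2\asymp t^2+\epsilon^2t.$$

A quadratic phase lasts from $\sigma=\rho$ to $\sigma\asymp\rho/\epsilon$, and the linear phase follows it.

The rank-two eccentricity detects this corner. Here $\ell_2=2\epsilon^2/3$, with eigenvector $u=(1,1,-2)/\sqrt6$, and $u^T(L\circ L)u\ge1/24$. Hence $\kappa\asymp\epsilon^{-2}$ and $\rho_2\asymp\rho/\epsilon$.

## 5 Conclusions

Above the data eccentricity, the rank-$k$ residual variance of Gaussian kernel PCA follows a broken power law with $\Theta(k^{3/2})$ phases in the worst case, whatever the size and dimension of the data. Negative dependence forces the degree profile to move in one direction, and Macaulay's theorem limits the number of steps that it can take. Polynomial shears of collinear points attain this limit up to a constant factor.

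For bandwidth selection, the results separate two scales. Once $\sigma\gg\sqrt k\,\rho$, Taylor features of degree $k$ account for the top $k$ components. Linear features account for them only from a bandwidth of order $\rho_k$, which can be arbitrarily larger than $\rho$.

## 6 Future Work

The constant $C_k$ in Theorem 2 is large, and we do not know whether it can be made polynomial in $k$. The data sets of Theorem 3 have dimension of order $\sqrt k$ and widely separated scales. The worst-case number of phases in a fixed dimension remains open, as does the number for randomly perturbed data. We have not run experiments. It would be useful to compare $\rho_k$ with the onset bandwidths measured in [1].
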